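# The optimal rate for spot volatility estimation without bias correction in the presence of microstructure noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the spot volatility can be estimated from noisy prices when no bias correction is allowed. We call an estimator *uncorrected* if adding independent Gaussian noise to Gaussian data never lowers its mean. Sums of squares and all convex statistics are of this type. We prove that the optimal rate in this class is $n^{1/9}$, whereas corrected estimators reach $n^{1/8}$. We also find the exact constant in the trade-off between noise bias and variance, using the sharp Lieb–Thirring inequality. The bound is attained by a sum of squared Fourier coefficients with a frequency-dependent taper. Finally, we show that the Malliavin–Mancino estimator is inconsistent under the tuning for which the rate $n^{1/8}$ has been claimed. With the right tuning it has rate $n^{1/9}$, and its mean squared error is 11% above that of the tapered estimator.

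## 1 Introduction

Estimators of the spot volatility usually handle microstructure noise in two steps. The returns are filtered and squared, and then an estimate of the remaining contribution of the noise is subtracted. This is the design of the two-scale estimator [25] and of the pre-averaging estimators [1, Section 8.7], [11]. The latter converge at the rate $n^{1/8}$ when the volatility is a Brownian semimartingale.

The Fourier estimator of Malliavin and Mancino [15] has no second step: it simply discards the high frequencies. Mancino, Mariotti and Toscano [16, Theorem 4.1] state that it nevertheless reaches the rate $n^{1/8}$, and the abstract of the later version [17] announces the same rate. This suggests a question that goes beyond one estimator. *What is the best accuracy that can be reached without a bias correction?*

For the integrated volatility, particular constructions suggest that there is a cost. Positive realized kernels [6], pre-averaging without correction [7] and Fourier realized kernels [21] have rate $n^{1/5}$ instead of $n^{1/4}$. The noise bias of the integrated Fourier estimator was computed in [18], and that of a sine-based relative in [20]. Optimal weights are known within special families: parabolic spectral weights for nonnegative lag-window and multitaper estimators [5, 23], and the exponential kernel for localizing the volatility in time [10, 11]. A positive semi-definite Fourier spot estimator is proposed in [3]. We know of no lower bound that covers all nonnegative quadratic estimators of the spot volatility, or nonlinear estimators without correction. Our contribution has three parts.

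First, we correct the limit theory of the Fourier estimator. With cutting frequency $N\sim cn^{1/2}$ and noise variance $\xi$, it converges to $\sigma^2(t)+2\pi c^2\xi/3$. Theorem 4.1 of [16] therefore does not hold as stated. The best choice of $N$ has order $n^{4/9}$ and gives the rate $n^{1/9}$.

Secondly, we prove that no uncorrected estimator improves on $n^{1/9}$, even if the law of the volatility is known. This is the main result. The estimators need not be quadratic, smooth or local. The same argument shows that $n^{1/5}$ cannot be improved for the integrated volatility.

Finally, we construct an estimator that attains the lower bound, including its constant. Its cutting frequency decreases with the distance from $t$, and its time kernel is $\frac52(1+|x|)^{-6}$.

The lower bound integrates an inequality of Cramér–Rao type, in the tradition of [12, 14, 8]. The new observation is that the gradient of the mean of an uncorrected estimator, taken with respect to the covariance of the data, is a positive operator whose kinetic energy is the sensitivity to noise. The sharp Lieb–Thirring inequality [13, 2] then applies to it.

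Section 2 fixes the setting. Section 3 treats the Fourier estimator, Section 4 the lower bound and Section 5 the optimal estimator. Conclusions are drawn in Section 6. The proofs are in Appendix A, and the auxiliary inequalities in Appendix B.

## 2 The Fourier estimator and uncorrected estimators

We work on $[0,2\pi]$, fix $t\in(0,2\pi)$, and put $\Delta=2\pi/n$ and $t_j=j\Delta$. We assume the following.

**(A.I)** The log-price satisfies $dp(s)=\sigma(s)\,dW_s+b(s)\,ds$.

**(A.II)** The volatility satisfies $d\sigma^2(s)=\gamma(s)\,dZ_s+b_v(s)\,ds$. Here $W$ and $Z$ are Brownian motions for a filtration $(\mathcal F_s)$, with constant correlation $\rho$.

**(A.III)** The processes $\sigma,b,\gamma,b_v$ are adapted, continuous and bounded, and $\sigma,\gamma>0$.

**(N)** We observe $\widetilde p_j=p(t_j)+\sqrt\xi\,\eta_j$ for $0\le j\le n$. The $\eta_j$ are i.i.d. and independent of $\mathcal F_{2\pi}$, with mean $0$, variance $1$ and finite fourth moment.

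These are the assumptions of [16], with boundedness in place of moment conditions. By the usual localization, boundedness is not needed for the limits in law and in probability. We write
$$Q=E[\sigma^4(t)],\qquad \Gamma=E[\gamma^2(t)].$$

Let $Y_j=\widetilde p_{j+1}-\widetilde p_j$ and $c_h=\frac1{2\pi}\sum_{j=0}^{n-1}e^{-\mathrm iht_j}Y_j$. The Fourier spot volatility estimator is
$$\widetilde\sigma^2_{nNM}(t)=\frac1{2\pi}\sum_{i,j=0}^{n-1}F_M(t-t_j)D_N(t_j-t_i)Y_iY_j,\tag{1}$$
where
$$D_N(x)=\frac1{2N+1}\sum_{|h|\le N}e^{\mathrm ihx},\qquad F_M(x)=\sum_{|k|\le M}\Big(1-\frac{|k|}{M+1}\Big)e^{\mathrm ikx}.$$

**Definition 2.1.** A Borel function $f:\mathbb R^n\to\mathbb R$ of polynomial growth is *uncorrected* if $\Sigma\mapsto E f(\mathcal N(0,\Sigma))$ is nondecreasing on positive definite matrices, for the positive semi-definite order $\preceq$. We then call the estimator $f(Y)$ uncorrected.

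**Remark 2.2.** The class is closed under sums and contains the following.

- Every convex function, by Jensen's inequality. This includes sums of squared filtered returns and of squared price ranges.
- Every even quasi-convex function of polynomial growth. Indeed, a shift cannot increase the centered Gaussian measure of a symmetric convex set [4]. Taking sums, this covers power variations of filtered returns of any positive order.

A quadratic form is uncorrected exactly when it is positive semi-definite. This excludes the two-scale and bias-corrected pre-averaging estimators.

**Remark 2.3.** The form (1) need not be positive semi-definite. Theorem 3.1 shows that, at its best rate, it is equivalent to the uncorrected estimator
$$\widetilde\sigma^2_+(t)=\frac{2\pi}{(2N+1)(M+1)}\sum_{|h|\le N}\Big|\sum_{k=0}^Me^{\mathrm ikt}c_{h+k}\Big|^2.$$

## 3 Asymptotic normality of the Fourier estimator

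**Theorem 3.1.** *Assume (A.I)–(A.III) and (N) with $\xi>0$. Let $M\to\infty$, $M/N\to0$ and $N<n$.*

*(i) If $Nn^{-1/2}\to c$, then $\widetilde\sigma^2_{nNM}(t)\to\sigma^2(t)+\frac{2\pi}3c^2\xi$ in $L^2$.*

*(ii) If $Nn^{-4/9}\to c>0$ and $Mn^{-2/9}\to a>0$, then, stably in law,*
$$n^{1/9}\big(\widetilde\sigma^2_{nNM}(t)-\sigma^2(t)\big)\to\mathcal N\Big(\frac{2\pi}3c^2\xi,\ \frac{2a}{3c}\sigma^4(t)+\frac2{\pi a}\gamma^2(t)\Big).$$
*Moreover, $n^{1/9}(\widetilde\sigma^2_{nNM}(t)-\widetilde\sigma^2_+(t))\to0$ in $L^2$.*

*(iii) For all such sequences $N,M$,*
$$\liminf_n\Delta^{-2/9}E\big(\widetilde\sigma^2_{nNM}(t)-\sigma^2(t)\big)^2\ge C_F(\xi Q^2\Gamma^2)^{2/9},$$
*where $C_F=9(12\sqrt3\,\pi)^{-4/9}\approx1.405$. Equality holds for the frequencies (5) below.*

**Remark 3.2** *(Convergence rate).* Part (i) covers both regimes of [16, Theorem 4.1], so the estimator is inconsistent in both. The bias is easy to miss numerically. In the simulations of [16], $n=23400$ and $\xi\approx\zeta^2\sigma^2\Delta$, where $\zeta$ is the noise-to-signal ratio. The relative bias is then about $4\pi^2c^2\zeta^2/(3n)$. The optimal choices in their Table 1 have $6\le c\zeta\le9$, which corresponds to a bias between 2% and 5%.

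**Remark 3.3** *(Asymptotic variance).* The variance term $2M\sigma^4(t)/(3N)$ agrees with [16]. The coefficient of $\gamma^2(t)/M$ is $2/\pi$, where [16] has $2\pi/3$.

## 4 Lower bound in the absence of bias correction

Fix $\bar v,\bar\gamma,\bar\xi>0$. A *model* specifies the price process and the law of $\eta_0$. Let $\mathcal P$ be the set of models satisfying our assumptions with $\sigma^2\le\bar v$ and $\gamma\le\bar\gamma$.

In a given model, $E_\xi$ denotes expectation when the noise variance is $\xi$. For an estimator $f_n(Y)$ with error $e_n=f_n(Y)-\sigma^2(t)$, put
$$B_n=E_{\bar\xi}\,e_n-E_0\,e_n,\qquad V_n=\sup_{0\le\xi\le\bar\xi}\operatorname{Var}_\xi e_n,\qquad R_n=\sup_{0\le\xi\le\bar\xi}E_\xi\, e_n^2.$$
Thus $B_n$ is the bias caused by the noise.

The lower bound holds in each of the following *test models*. Take $b=0$, $\rho=0$, Gaussian noise, and
$$\sigma^2(s)=g(X_s),\qquad X_s=\int_0^s\chi\,dZ,\qquad g(x)=\bar v-d+d\tanh(\bar\gamma x/d).$$
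Here $0<d<\bar v/2$, and $\chi:[0,2\pi]\to(0,1]$ is deterministic, continuous and equal to $1$ near $t$. These models belong to $\mathcal P$. Put
$$\underline v=\bar v-2d,\qquad\theta=\underline v^4\,\bar\gamma^{-5}\,(E\gamma(t))^9.$$
Letting $\int_0^t\chi^2\to0$ and then $d\to0$ shows that
$$\sup\theta=\bar v^4\bar\gamma^4.\tag{2}$$
Finally, define
$$\kappa=\frac{5\pi}{162},\qquad C_*=9\Big(\frac\kappa8\Big)^{4/9}\approx1.266,\qquad c_*=\Big(\frac{315\kappa^2}4\Big)^{2/9}\approx0.935.$$

**Theorem 4.1.** *In every test model, every sequence of uncorrected estimators satisfies the following.*

*(i) $\liminf_n\Delta^{-2/9}(B_n^2+V_n)\ge C_*(\bar\xi\theta)^{2/9}$.*

*(ii) $\liminf_n\Delta^{-2/9}R_n\ge c_*(\bar\xi\theta)^{2/9}$.*

*(iii) If the $f_n$ are even and quasi-convex, then the set of $\xi\in[0,\bar\xi]$ for which $n^{1/9}e_n\to0$ in probability has Lebesgue measure zero.*

**Remark 4.2** *(Convergence rate).* The estimators may depend on the model, so only $\xi$ is unknown. Part (iii) shows that the obstruction is not caused by rare large errors. In particular, no sequence of nonnegative quadratic forms satisfies a Central Limit Theorem at the rate $n^{1/8}$ for an interval of noise variances.

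**Proposition 4.3.** *Replace the target $\sigma^2(t)$ by $\int_0^{2\pi}\sigma^2(s)\,ds$. Then, in every test model, every sequence of uncorrected estimators satisfies $\liminf_n n^{2/5}R_n>0$.*

## 5 An efficient tapered Fourier estimator

### 5.1 Asymptotic normality

Let $U(x)=(1+|x|)^{-4}$, and for $|h|\le N$ and $0\le j<n$ put
$$w_{hj}=\Big(U\big(M(t_j-t)\big)-\frac{h^2}{N^2}\Big)_+^{1/2},\qquad\nu=\Delta\sum_{h,j}w_{hj}^2.$$
Define
$$\check\sigma^2_{nNM}(t)=\frac1\nu\sum_{|h|\le N}\Big|\sum_{j=0}^{n-1}w_{hj}\,e^{-\mathrm iht_j}Y_j\Big|^2.\tag{3}$$
This is a sum of squares, so it is nonnegative and uncorrected.

**Theorem 5.1.** *Assume (A.I)–(A.III) and (N). If $Nn^{-4/9}\to c>0$ and $Mn^{-2/9}\to a>0$, then, stably in law and with convergence of the first two moments,*
$$n^{1/9}\big(\check\sigma^2_{nNM}(t)-\sigma^2(t)\big)\to\mathcal N\Big(\frac{2\pi}9c^2\xi,\ \frac{10\pi a}{3c}\sigma^4(t)+\frac1{18a}\gamma^2(t)\Big).$$

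**Remark 5.2** *(Shape of the weights).* At time $s$, the estimator (3) uses frequencies up to $N(1+M|s-t|)^{-2}$. Unlike (1), its weights are not the product of a time kernel and a frequency kernel. Away from the origin, $U$ solves the one-dimensional Thomas–Fermi equation $U''=20U^{3/2}$.

### 5.2 Selection of $N$ and $M$

The proofs show that both estimators have asymptotic mean squared error
$$2H_0Q\,\frac MN+\frac{G_0\Gamma}M+\big(S_0\,\xi\Delta N^2\big)^2,\tag{4}$$
with the following constants.

| Estimator | $H_0$ | $G_0$ | $S_0$ | $H_0G_0\sqrt{S_0}$ |
|---|---|---|---|---|
| Fourier (1) | $1/3$ | $2/\pi$ | $1/3$ | $2/(3\sqrt3\,\pi)$ |
| Tapered (3) | $5\pi/3$ | $1/18$ | $1/9$ | $\kappa$ |

The minimum of (4) is $9\big(H_0G_0\sqrt{S_0}/8\big)^{4/9}(\xi\Delta Q^2\Gamma^2)^{2/9}$. Up to rounding, it is reached at
$$N=\Big(\frac{H_0G_0Q\Gamma}{8S_0^4\xi^4\Delta^4}\Big)^{1/9},\qquad M=\Big(\frac{G_0\Gamma N}{2H_0Q}\Big)^{1/2}.\tag{5}$$
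The ratio of the two minima is $C_F/C_*\approx1.11$ in every model.

**Corollary 5.3.** *Taking the infimum over all sequences of uncorrected estimators,*
$$\inf_{(f_n)}\ \sup_{\mathcal P}\ \limsup_n\ \Delta^{-2/9}(B_n^2+V_n)=C_*\big(\bar\xi\,\bar v^4\bar\gamma^4\big)^{2/9}.$$
*The same identity holds with the mean squared error $E_{\bar\xi}\,e_n^2$ in place of $B_n^2+V_n$, if the infimum is over quadratic forms $Y^\top AY$ with $A\succeq0$ and $\Delta\operatorname{tr}A=1$. Both infima are attained by (3), with (5) evaluated at $(Q,\Gamma,\xi)=(\bar v^2,\bar\gamma^2,\bar\xi)$.*

The condition $\Delta\operatorname{tr}A=1$ says that the form is unbiased for a constant volatility when there is no noise and no drift.

## 6 Conclusions

The rate $n^{1/8}$ requires a bias correction, in the sense of Definition 2.1. Without one the optimal rate is $n^{1/9}$. The Fourier estimator attains this rate once $N$ is reduced to order $n^{4/9}$, and the tapered estimator also attains the optimal constant.

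The results concern equidistant observations and deterministic frequencies. We have not analysed plug-in versions of (5). For the criterion $R_n$ over the whole nonlinear class, the rate is exact, but the constant is only shown to lie between $c_*$ and $C_*$.

## Appendix A: Proofs

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The letter $C$ denotes constants independent of $n$.

Define $\nabla:\mathbb R^n\to\mathbb R^{n+1}$ by $(\nabla x)_j=x_{j-1}-x_j$, with $x_{-1}=x_n=0$. Then $Y=\delta+\sqrt\xi\,\nabla^\top\eta$, where $\delta$ is the vector of noise-free returns. The matrix $L=\nabla^\top\nabla$ is tridiagonal with entries $-1,2,-1$.

For a real symmetric matrix $A$, put $A(u,s)=A_{ij}$ on $[t_i,t_{i+1})\times[t_j,t_{j+1})$, and
$$K(s)=A(s,s),\qquad\tau(u)=\int_u^{2\pi}K-1_{\{u\le t\}}.$$
Four numbers govern the form $Y^\top AY$:
$$H=\Delta^2\|A\|_F^2,\qquad G=\int_0^{2\pi}\tau^2,\qquad S=\Delta^{-1}\operatorname{tr}(AL),\qquad T=\Delta\operatorname{tr}(ALA)+\operatorname{tr}(ALAL).$$
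They measure, in order, the sampling variance, the smoothing error, the noise bias and the variance due to noise.

### A.1 Quadratic forms

**Lemma A.1.** *The following holds uniformly for bounded $\xi$.*

*(i) The variable $Y^\top AY-\int K\sigma^2-\xi\Delta S$ has $L^2$ norm at most $C\sqrt{H+T}$, and its mean is at most $C\sqrt H$ in absolute value. If $\int K=1$, then $\|\int K\sigma^2-\sigma^2(t)\|_2\le C\sqrt G$.*

*(ii) Suppose that $\int K=1$, $\Delta\|A\|=o(\sqrt H)$, $T=o(H+G)$ and, for each $\epsilon>0$,*
$$\int_{|u-t|>\epsilon}\int A(u,s)^2\,ds\,du=o(H),\qquad\int_{|u-t|>\epsilon}\tau^2=o(G).\tag{6}$$
*Then*
$$Y^\top AY-\sigma^2(t)=\xi\Delta S+\sqrt{2H}\,\sigma^2(t)\,\mathcal Z_{1n}+\sqrt G\,\gamma(t)\,\mathcal Z_{2n}+o_{L^2}(\sqrt{H+G}).$$
*The pair $(\mathcal Z_{1n},\mathcal Z_{2n})$ has bounded moments of all orders and converges stably to a standard normal vector independent of $\mathcal F_{2\pi}$. Consequently, the error has mean $\xi\Delta S+o(\sqrt{H+G})$ and variance $2HQ+G\Gamma+o(H+G)$.*

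*Proof.* (i) The form $\eta^\top\nabla A\nabla^\top\eta$ has mean $\Delta S$ and variance at most $C\|\nabla A\nabla^\top\|_F^2=C\operatorname{tr}(ALAL)$. The cross term $\delta^\top A\nabla^\top\eta$ is centered. Since $E[\delta\delta^\top]\preceq C\Delta I$, its variance is at most $C\Delta\operatorname{tr}(ALA)$.

By Itô's formula,
$$\delta^\top A\delta=\int K\sigma^2+2\mathcal I(A;\sigma,\sigma)+\iint A(u,s)b(u)b(s)\,du\,ds+2\int b(u)\Big(\int A(u,s)\sigma(s)\,dW_s\Big)du,$$
where $\mathcal I(A;\alpha,\beta)=\int\big(\int_0^sA(u,s)\alpha_u\,dW_u\big)\beta_s\,dW_s$. The last two terms have $L^2$ norm at most
$$C\Delta\|A\|+C\int\Big(\int A(u,s)^2ds\Big)^{1/2}du.\tag{7}$$
This is at most $C\sqrt H$. The Itô isometry, the Cauchy–Schwarz inequality and the Burkholder–Davis–Gundy inequality give
$$\|\mathcal I(A;\alpha,\beta)\|_2\le C\Big(\iint A^2\Big)^{1/2}\sup_u\|\alpha_u\|_4\,\sup_s\|\beta_s\|_4.\tag{8}$$
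If $\int K=1$, integration by parts gives
$$\int K\sigma^2-\sigma^2(t)=\int\tau\gamma\,dZ+\int\tau b_v\,du.\tag{9}$$
Part (i) follows.

(ii) Choose $\epsilon_n\to0$ so slowly that (6) holds with $\epsilon=\epsilon_n$, and let $J_n=[t-\epsilon_n,t+\epsilon_n]$. Splitting the integrals at $J_n$ shows that (7) is $o(\sqrt H)$ and that $\int|\tau|=o(\sqrt G)$.

In $\mathcal I(A;\sigma,\sigma)$, restrict the kernel to $J_n^2$, replace $\sigma$ by $\sigma(t-\epsilon_n)$, and take this factor outside the integral. Then replace it by $\sigma(t)$ and restore the full kernel. Each step costs $o(\sqrt H)$ in $L^2$, by (6), (8), the continuity of $\sigma$ in every $L^r$, and the equivalence of moments on a Wiener chaos. Treat the stochastic integral in (9) in the same way. The expansion follows, with
$$\mathcal Z_{1n}=\frac{2\mathcal I(A;1,1)}{\sqrt{2H}},\qquad\mathcal Z_{2n}=\frac1{\sqrt G}\int\tau\,dZ.$$

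These variables are uncorrelated and have variance one. Their covariances with any fixed $W_s$ or $Z_s$ tend to zero, because $\int|\tau|=o(\sqrt G)$. The kernel of $\mathcal Z_{1n}$ has operator norm $\Delta\|A\|/\sqrt{2H}\to0$.

Apply Lemma B.3 to the pair together with finitely many values of $W$ and $Z$. This gives stable convergence, with an independent limit, relative to the $\sigma$-field generated by $(W,Z)$. The pair is measurable for that $\sigma$-field, so conditioning extends the convergence to the whole space. The moment statements follow by uniform integrability. ∎

### A.2 Proof of Theorem 3.1

Put $F_j=F_M(t-t_j)$. The symmetric matrix of (1) is
$$A_{ij}=\frac1{4\pi}(F_i+F_j)D_N(t_i-t_j).$$
Since $M<n$, we have $\sum_jF_j=n$, and so $\int K=1$. We use the standard bounds
$$F_M(x)\le C\min\big(M,\,M^{-1}x^{-2}\big),\qquad|D_N(x)|\le C(N|x|)^{-1}\qquad(|x|\le\pi).$$
Since $N<n$, discrete orthogonality also gives $\Delta\sum_jD_N^2(t_i-t_j)\le C/N$. In particular, $H\le CM/N$.

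*Bias.* Direct summation gives
$$\Delta S=\frac n\pi\big(1-D_N(\Delta)\big)+\frac{D_N(\Delta)}{2\pi}(F_0+F_{n-1}).\tag{10}$$
The last term is $O(1/M)$. The first is at least a positive constant times $N^2/n$, and it is equivalent to $\Delta N^2/3$ when $N/n\to0$.

*Smoothing error.* Lemma B.4 applies with $k(x)=(1-\cos x)/(\pi x^2)$, whose Fourier transform is $(1-|\omega|)_+$. By Plancherel's identity,
$$MG\to\frac1{2\pi}\int\frac{\big(1-(1-|\omega|)_+\big)^2}{\omega^2}\,d\omega=\frac2\pi,$$
and the second condition in (6) holds.

*Sampling variance.* In this step and the next, assume $N^2=O(n)$. Let $(\mathbf e_h)$ be the orthonormal discrete Fourier basis, let $P$ be the projection on the frequencies $|h|\le N$, and let $\mathsf F=\operatorname{diag}(F_j)$. Then
$$(2N+1)\Delta A=\tfrac12(\mathsf FP+P\mathsf F).$$
This matrix maps $\mathbf e_h$ to $\mathsf F\mathbf e_h$ if $|h|\le N-M$, and to $0$ if $|h|>N+M$. For the other $h$, the image has squared norm at most $2M+1$. Since $|\mathsf F\mathbf e_h|^2\sim2M/3$, we get
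$$H\sim\frac M{3N},\qquad\Delta\|A\|\le\frac{M+1}{2N+1}=o(\sqrt H).$$
Let $\epsilon$ be small and $|t_i-t|>\epsilon$. Splitting the sum according to whether $|t_j-t|>\epsilon/2$ gives
$$\Delta\sum_jA_{ij}^2\le C_\epsilon\big(M^{-2}N^{-1}+MN^{-2}\big)=o(H).\tag{11}$$
This proves the first condition in (6).

*Variance due to noise.* We have $L\preceq L_c+\Pi$, where $L_c$ is the circulant second-difference matrix and $\Pi$ is the projection on the coordinates $0$ and $n-1$. The range of $A$ lies in the frequencies $|h|\le2N$, on which $L_c\preceq4N^2\Delta^2I$. By (11), $\Delta\operatorname{tr}(A^2\Pi)=o(H)$. Also $\|\Pi A\Pi\|_F\le C/M$. Hence
$$T\le C(N^2\Delta+N^4\Delta^2)H+o(H)+CM^{-2}.\tag{12}$$

*Conclusion.* Part (i) follows from (10), (12) and Lemma A.1(i). If $N^2/n\to0$, then Lemma A.1(ii) applies. It gives the limit law in (ii), and shows that the mean squared error is equivalent to (4).

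For (iii), consider any subsequence along which the mean squared error tends to zero. By (10) and the bound on the mean in Lemma A.1(i), $N^2/n\to0$ along it. It therefore suffices to minimize (4).

It remains to compare with $\widetilde\sigma_+^2$. Put $r_j=(M+1)^{-1/2}\sum_{k=0}^Me^{\mathrm ik(t-t_j)}$ and $\mathsf R=\operatorname{diag}(r_j)$, so that $|r_j|^2=F_j$. The matrix $A^+$ of $\widetilde\sigma^2_+$ satisfies $(2N+1)\Delta A^+=\operatorname{Re}(\mathsf RP\mathsf R^*)$.

The description above of the images of the $\mathbf e_h$ holds equally for $\mathsf RP\mathsf R^*$. Hence $A'=A-A^+$ has $H(A')=O(M^2/N^2)$, and its range lies in the frequencies $|h|\le2N$. Moreover,
$$A'_{ij}=\frac1{4\pi}|r_i-r_j|^2D_N(t_i-t_j).$$
So $A'$ has zero diagonal and $|A'_{ij}|\le2|A_{ij}|$, and the bound (12) also holds for $T(A')$. Finally, $|\operatorname{tr}(A'L)|\le C\sum_j|r_{j+1}-r_j|^2\le CM^2\Delta$. Lemma A.1(i) now gives $\|Y^\top A'Y\|_2=o(n^{-1/9})$. ∎

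### A.3 Proofs of Theorem 4.1 and Proposition 4.3

Fix a test model, with $\chi=1$ on $J=[t-\epsilon,t+\epsilon]\subset(0,2\pi)$. Let $\psi(y)=y$, or $\psi(y)=\lambda\tanh(y/\lambda)$ with $\lambda>0$. Suppose that $\psi(f-v)$ is uncorrected for every constant $v$. Put $e=\psi(f(Y)-\sigma^2(t))$ and
$$m(\xi)=E_\xi\,e,\qquad V(\xi)=\operatorname{Var}_\xi e,\qquad\mu(\xi)=E_\xi\big[\psi'(f(Y)-\sigma^2(t))\,\gamma(t)\big].$$

**Lemma A.2.** *The function $m$ is continuously differentiable and $m'\ge0$. Whenever $m'(\xi)\le1$,*
$$m'(\xi)\,V(\xi)^4\ge\Delta\Big(64\kappa^2\,\underline v^4\bar\gamma^{-5}\mu(\xi)^9-\omega(V(\xi))\Big).\tag{13}$$
*Here $\omega$ is a nondecreasing function that depends only on the test model, and $\omega(0+)=0$.*

*Proof.* Given $Z$, the vector $Y$ is centered Gaussian with covariance
$$\Sigma=\operatorname{diag}\Big(\int_{t_j}^{t_{j+1}}g(X_s)\,ds\Big)+\xi L\ \succeq\ \underline v\Delta I.$$
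Let $\varphi(\Sigma,v)=E\psi(f(\mathcal N(0,\Sigma))-v)$. This function is continuously differentiable. For fixed $n$ and bounded $\xi$, the pair $(\Sigma,\sigma^2(t))$ stays in a compact subset of its domain. This justifies the differentiations under the expectation below.

Differentiating the Gaussian density shows that the gradient of $\varphi$ in $\Sigma$, evaluated at $(\Sigma,\sigma^2(t))$, is
$$\mathsf A=\tfrac12E\big[e\,(\Sigma^{-1}YY^\top\Sigma^{-1}-\Sigma^{-1})\mid Z\big].$$
By Definition 2.1, $\mathsf A\succeq0$. Let $K,H,S$ refer to the deterministic matrix $A=E\mathsf A$. Then
$$m'(\xi)=\operatorname{tr}(AL)=\Delta S\ge0.\tag{14}$$

*Variance given the volatility.* Given $Z$, the covariance of $e$ with $Y^\top\mathsf AY$ and the variance of $Y^\top\mathsf AY$ both equal $2\operatorname{tr}(\mathsf A\Sigma\mathsf A\Sigma)$. By the Cauchy–Schwarz and Jensen inequalities,
$$E\operatorname{Var}(e\mid Z)\ge2E\operatorname{tr}(\mathsf A\Sigma\mathsf A\Sigma)\ge2\underline v^2H.\tag{15}$$

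*Variance due to the volatility.* Let $k\in L^2(J)$, and shift $Z$ in the direction $\int_0^\cdot k$. Since $\chi=1$ on $J$, the process $X$ is shifted in the same direction. Differentiating the Cameron–Martin formula gives
$$E\Big[\varphi(\Sigma,\sigma^2(t))\int k\,dZ\Big]=\int_Jk\,\tau_1,$$
where
$$\tau_1(u)=\int_u^{2\pi}q(s)\,ds-\mu\,1_{\{u\le t\}},\qquad q(s)=E[\mathsf A(s,s)g'(X_s)].$$
Taking $k=\tau_11_J$, we obtain
$$\operatorname{Var}E(e\mid Z)\ge V_1:=\int_J\tau_1^2.$$
Together with (15), this gives $V\ge2\underline v^2H+V_1$, and hence
$$HV_1\le\frac{V^2}{8\underline v^2}.\tag{16}$$

*Combination.* The function $\tau_1$ jumps by $\mu$ at $t$. Elsewhere $|\tau_1'|=q\le\bar\gamma K$, because $\mathsf A(s,s)\ge0$ and $0<g'\le\bar\gamma$. Lemma B.2 gives
$$2^{-4/5}\mu^{9/5}\le2(V/\epsilon)^{9/10}+\tfrac95\bar\gamma\,V_1^{2/5}\|K\|_{5/3}.$$
Now use Lemma B.1, together with (14), (16) and $\Delta S\le1$. We get
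$$2^{-4/5}\mu^{9/5}\le2(V/\epsilon)^{9/10}+\tfrac95\bar\gamma\bigg[\Big(\frac{5^{3/2}}{48\pi\underline v^2}\Big)^{1/5}\Big(\frac{m'V^4}\Delta\Big)^{1/10}+(2\pi)^{3/10}V^{1/5}\bigg]^2.$$
Solve this inequality for $m'V^4/\Delta$. The resulting lower bound is a continuous function of $(\mu,V)\in[0,\bar\gamma]\times[0,\infty)$. At $V=0$ it equals $(20\pi/81)^2\underline v^4\bar\gamma^{-5}\mu^9$. Since $20\pi/81=8\kappa$, uniform continuity on compact sets gives (13). ∎

*Proof of Theorem 4.1.* For (i) and (ii), take $\psi(y)=y$, so that $\mu=E\gamma(t)$. We may pass to a subsequence along which the normalized risk converges to its lower limit, and assume that this limit is finite. Then $B_n\to0$ and $V_n\to0$.

The set $\{\xi\le\bar\xi:m'(\xi)>1\}$ has measure at most $\int_0^{\bar\xi}m'=B_n$. Integrating (13) over its complement gives
$$\int_0^{\bar\xi}m'(\xi)V(\xi)^4\,d\xi\ge64\kappa^2\theta\bar\xi\Delta\,(1-o(1)).\tag{17}$$
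The left side is at most $B_nV_n^4$. By the arithmetic–geometric mean inequality,
$$B_n^2+V_n\ge9\big(B_nV_n^4/8^4\big)^{2/9}.$$
This proves (i).

For (ii), note that $V\le R_n-m^2$. The left side of (17) is therefore at most
$$\int_{-\sqrt{R_n}}^{\sqrt{R_n}}(R_n-y^2)^4\,dy=\frac{256}{315}R_n^{9/2}.$$

For (iii), take the bounded $\psi$ with $\lambda=\lambda_0n^{-1/9}$. Each function $\psi(f_n-v)$ is even and quasi-convex, hence uncorrected. Also $V\le\lambda^2$ and $\int_0^{\bar\xi}m'\le2\lambda$.

Let $\mathcal E$ be the set in the statement, which is Borel. For $\xi\in\mathcal E$ we have $\mu(\xi)\to E\gamma(t)$. By (13),
$$\liminf_nn^{1/9}m'(\xi)\ge128\pi\kappa^2\theta\lambda_0^{-8}\qquad(\xi\in\mathcal E).$$
Fatou's lemma gives $2\lambda_0\ge128\pi\kappa^2\theta\lambda_0^{-8}|\mathcal E|$. Letting $\lambda_0\to0$ proves that $|\mathcal E|=0$. ∎

*Proof of Proposition 4.3.* We may assume $R_n\to0$. With the new target, (14) and (15) are unchanged. Shifting $Z$ in the direction $\int_0^\cdot k/\chi$, for $k\in L^2[0,2\pi]$, gives
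$$V\ge\int_0^{2\pi}\chi(u)^2\Big(\int_u^{2\pi}\big(q(s)-Eg'(X_s)\big)ds\Big)^2du.$$
Hence, for some $u\le\pi$, the inner integral is $O(\sqrt{R_n})$. Since $0\le q\le\bar\gamma K$, it follows that $\int K$, and so $\|K\|_{5/3}$, is bounded away from zero, uniformly in $\xi$.

Lemma B.1 then gives $m'V^2\ge\Delta/C$ for large $n$, whenever $m'\le1$. Integrating as in (17) yields $2R_n^{5/2}\ge(\bar\xi-o(1))\Delta/C$. ∎

### A.4 Proofs of Theorem 5.1 and Corollary 5.3

*Proof of Theorem 5.1.* The matrix of (3) is $A=\nu^{-1}\Phi\Phi^*$, where $\Phi_{jh}=w_{hj}e^{\mathrm iht_j}$. It is real and positive semi-definite, and $\int K=1$. We verify the conditions of Lemma A.1(ii).

Put $\phi(x,y)=(U(x)-y^2)_+$. Elementary integration gives
$$\int\phi\,dy=\tfrac43U^{3/2},\qquad\iint\phi=\tfrac8{15},\qquad\iint\phi^2=\tfrac{32}{135},\qquad\iint y^2\phi=\tfrac8{135}.$$
The sums below are Riemann sums in $x=M(t_j-t)$ and $y=h/N$, dominated by $CU(x)$. In particular, $\nu\sim8N/(15M)$.

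*Smoothing error.* We have $M^{-1}K(t+x/M)\to\frac52(1+|x|)^{-6}$, with the bound $CU(x)$. Lemma B.4 gives the second condition in (6), and
$$MG\to\int\tfrac14(1+|x|)^{-10}dx=\tfrac1{18}.$$

*Sampling variance.* Let $\Psi=\Delta\Phi^*\Phi$, so that $\Psi_{h,h+k}=\Delta\sum_jw_{hj}w_{h+k,j}e^{\mathrm ikt_j}$. The sequence $j\mapsto w_{hj}w_{h+k,j}$ is unimodal and bounded by $U(M(t_j-t))$. Summation by parts gives
$$|\Psi_{h,h+k}|\le C\min(M^{-1},|k|^{-1}).$$
Bounding $\|\Psi\|$ by its largest absolute row sum, we get
$$\Delta\|A\|=\|\Psi\|/\nu\le C(M/N)\log n.$$
If $h/N\to y\in(-1,1)$ and $k/M\to z$, then $M|\Psi_{h,h+k}|\to|\int\phi(x,y)e^{\mathrm izx}dx|$. By dominated convergence and Plancherel's identity,
$$H=\frac{\|\Psi\|_F^2}{\nu^2}\sim\frac{2\pi N}{M\nu^2}\iint\phi^2\sim\frac{5\pi M}{3N}.$$
Thus $\Delta\|A\|=o(\sqrt H)$.

Since $A\succeq0$, we have $\int A(u,s)^2ds\le\Delta\|A\|K(u)$. The first integral in (6) is therefore at most $CH(\log n)(M\epsilon)^{-3}=o(H)$.

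*Noise.* Put $w_{h,-1}=w_{hn}=0$, and write $\nabla\Phi=\Phi_1+\Phi_2$ with
$$(\Phi_1)_{jh}=w_{hj}e^{\mathrm iht_j}(e^{-\mathrm ih\Delta}-1),\qquad(\Phi_2)_{jh}=(w_{h,j-1}-w_{hj})e^{\mathrm iht_{j-1}}.$$
Since $U$ is Lipschitz, $|w_{h,j-1}-w_{hj}|\le C\sqrt{M\Delta}$ for $0<j<n$. The same bound holds at the two ends, where the weights are $O(M^{-2})$. Each sequence $w_{h\cdot}$ has total variation at most $2$. Hence
$$\nu^{-1}\|\Phi_2\|_F^2\le CM^{3/2}\Delta^{1/2}=O(n^{-1/6}).$$
On the other hand,
$$\nu^{-1}\|\Phi_1\|_F^2\sim\Delta N^2\,\frac{\iint y^2\phi}{\iint\phi}=\frac{\Delta N^2}9,$$
which has the larger order $n^{-1/9}$. Therefore $\Delta S=\nu^{-1}\|\nabla\Phi\|_F^2\sim\Delta N^2/9$.

It remains to bound $T$. First,
$$\Delta\operatorname{tr}(ALA)\le\Delta\|A\|\operatorname{tr}(AL)=O(n^{-1/3}\log n).$$
Secondly,
$$0\preceq\nabla A\nabla^\top\preceq2N^2\Delta^2(A\oplus0)+2\nu^{-1}\Phi_2\Phi_2^*,$$
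so that $\operatorname{tr}(ALAL)^{1/2}\le2N^2\Delta\sqrt H+O(n^{-1/6})$. Thus $T=o(n^{-2/9})$, and Lemma A.1(ii) completes the proof. ∎

*Proof of Corollary 5.3.* For the estimator (3), $B_n=\bar\xi\Delta S$. In every model of $\mathcal P$, Lemma A.1 gives
$$V_n\le2H\bar v^2+G\bar\gamma^2+o(n^{-2/9}),\qquad R_n\le B_n^2+V_n+o(n^{-2/9}).$$
With the frequencies (5), this proves both upper bounds. The first lower bound follows from Theorem 4.1(i) and (2).

For the second, note that $E\sigma^2(s)$ is constant in a test model, because $\tanh$ is odd. Hence $E_0e_n=0$ when $\Delta\operatorname{tr}A=1$. Moreover,
$$\operatorname{Var}_\xi e_n=\operatorname{Var}\Big(\int K\sigma^2-\sigma^2(t)\Big)+2E\operatorname{tr}(A\Sigma A\Sigma)$$
is nondecreasing in $\xi$. So $E_{\bar\xi}\,e_n^2=B_n^2+V_n$ in the test models, and the same lower bound applies. ∎

## Appendix B: Auxiliary results

We use the following sharp Lieb–Thirring inequality [13, 2]. If $0\le\mathcal U\in L^{5/2}(\mathbb R)$, then the negative eigenvalues $-\lambda_k$ of $-d^2/ds^2-\mathcal U$ on $L^2(\mathbb R)$ satisfy
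$$\sum_k\lambda_k^2\le\frac8{15\pi}\int\mathcal U^{5/2}.\tag{18}$$
The next lemma is a discrete version of its dual form. For the duality, see [9].

**Lemma B.1.** *For every $A\succeq0$,*
$$\|K\|_{5/3}^{1/2}\le\Big(\frac{5^{3/2}}{6\pi}H\sqrt S\Big)^{1/5}+\Delta^{3/10}\sqrt{\Delta S}.$$

*Proof.* Assume $A\ne0$. Write $A_{ij}=\langle\alpha_i,\alpha_j\rangle$, and put $\alpha_j=0$ for $j\notin\{0,\dots,n-1\}$. Let $\alpha(s)$, $s\in\mathbb R$, be the piecewise linear function with $\alpha(j\Delta)=\alpha_j$. Then $\int|\alpha'|^2=S$.

Let $\mathcal A\succeq0$ be the operator with kernel $\langle\alpha(u),\alpha(s)\rangle$, and let $\widetilde K=|\alpha|^2$. Linear interpolation has norm at most $\sqrt\Delta$ as a map from $\mathbb R^n$ to $L^2(\mathbb R)$, so $\operatorname{tr}\mathcal A^2\le H$. By positivity of $\mathcal A$, the Cauchy–Schwarz inequality and (18),
$$\int\mathcal U\widetilde K-S\le\operatorname{tr}\big(\mathcal A\,(-d^2/ds^2-\mathcal U)_-\big)\le\Big(\frac{8H}{15\pi}\int\mathcal U^{5/2}\Big)^{1/2}.$$
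Choose $\mathcal U=5S\widetilde K^{2/3}/\int\widetilde K^{5/3}$. The left side becomes $4S$, and rearranging gives
$$\|\widetilde K\|_{5/3}^{5/2}\le\frac{5^{3/2}}{6\pi}H\sqrt S.$$

On $[t_j,t_{j+1})$ we have $|K^{1/2}-\widetilde K^{1/2}|\le|\alpha_{j+1}-\alpha_j|$. The norm of this difference in $L^{10/3}[0,2\pi]$ is thus at most
$$\Delta^{3/10}\Big(\sum_j|\alpha_{j+1}-\alpha_j|^2\Big)^{1/2}=\Delta^{3/10}\sqrt{\Delta S}.$$
The triangle inequality completes the proof. ∎

The following is a local form of an inequality of Sz.-Nagy [24].

**Lemma B.2.** *Let $\tau$ be absolutely continuous on each half of $J=[t-\epsilon,t+\epsilon]$, with a jump $\mu\ge0$ at $t$. Put $V_1=\int_J\tau^2$, and let $\tau'$ be the derivative away from $t$. Then*
$$2^{-4/5}\mu^{9/5}\le2(V_1/\epsilon)^{9/10}+\tfrac95V_1^{2/5}\|\tau'\|_{5/3}.$$

*Proof.* Each half of $J$ contains a point where $\tau^2\le V_1/\epsilon$. Integrating the derivative of $|\tau|^{9/5}$ from these points to $t$ gives
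$$|\tau(t-)|^{9/5}+|\tau(t+)|^{9/5}\le2(V_1/\epsilon)^{9/10}+\tfrac95\int_J|\tau|^{4/5}|\tau'|.$$
Use convexity on the left and Hölder's inequality on the right. ∎

**Lemma B.3.** *Consider a sequence of random vectors of fixed length whose components are single or double Wiener integrals with respect to a multidimensional Brownian motion. Suppose that their covariance matrices converge, and that the symmetric kernels of the double integrals tend to zero in operator norm. Then the vectors converge in law to a centered Gaussian vector with the limiting covariance.*

*Proof.* The contraction of a kernel with itself has $L^2$ norm at most the product of its operator norm and its $L^2$ norm. The claim is then a special case of the limit theorems of [19] and [22]. ∎

**Lemma B.4.** *Extend $K$ by zero, and suppose that $\int K=1$ and $M\to\infty$. Suppose also that $M^{-1}K(t+x/M)$ is bounded in absolute value by $C(1+|x|)^{-2}$ and converges pointwise to an even function $k$. Then*
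$$MG\to\int_{\mathbb R}\Big(\int_{|x|}^\infty k\Big)^2dx,$$
*and the second condition in (6) holds.*

*Proof.* For $u\le t$ we have $\tau(u)=-\int_0^uK$. Hence $\tau(t+x/M)\to\operatorname{sgn}(x)\int_{|x|}^\infty k$ for $x\ne0$, with the bound $C(1+|x|)^{-1}$. Both claims follow by dominated convergence. ∎
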